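# A Sharp Risk Guarantee for Covariance Intersection of Gaussian-Overbounded Errors with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance intersection (CI) certifies a second moment, but safety decisions require probabilities. Suppose that each partial error is zero-mean Gaussian with covariance within its bound, and that the joint law is arbitrary. We prove that the fused error leaves any closed convex set with probability at most $\mathrm e=2.718\ldots$ times the value predicted by a Gaussian with the reported covariance. The factor is best possible and does not depend on the dimension or the number of estimates.

The result covers every consistent linear CI or split CI rule, and the Kahan-family solutions of overlapping covariance intersection (OCI). It assumes that the gains do not depend on the data, and that any error component of known covariance is Gaussian and independent of the rest. It extends to errors that are overbounded by Gaussians for convex losses. For such errors, the globally optimal OCI solution can predict an arbitrarily small probability for an event that is certain. For Student-$t$ errors and no known component, the Kahan-family solutions admit a factor depending only on the degrees of freedom $\nu$ if and only if $\nu>2$.

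## I. Introduction

Satellites, vehicles, and robots in large networks combine estimates whose errors are related in ways that no agent can track. The fused estimate then supports a decision, such as whether to maneuver around debris. Requirements on these decisions are stated as probabilities: the error may leave a safe set with probability at most, say, $10^{-7}$. We call the probability of leaving the safe set the *risk*.

*Covariance intersection* (CI) returns a matrix that bounds the fused error covariance for all cross-correlations [1], [2]. *Split covariance intersection* (SCI) also exploits an error component of known covariance [3]. Both are optimal among linear rules for two estimates [3]–[5], while CI can be improved for three or more [6]. Pedroso, Heemels, and Batista [7] showed that both are instances of *overlapping covariance intersection* (OCI). They restrict OCI to the Kahan family of bounds and compute the family-optimal solution by semidefinite programming.

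All these guarantees concern second moments, which say little about rare events. A one-sided deviation of six standard deviations has Gaussian probability about $10^{-9}$, but a variance bound only limits it to $1/37$. One may treat the fused error as Gaussian if the partial errors are *jointly* Gaussian. However, that is an assumption on their dependence, which is precisely what is unknown. Each source can validate only its own error law.

Several notions of conservative density have been proposed to address this gap [8]. In navigation, scalar errors are commonly overbounded by Gaussians, possibly with excess mass [9]. For a scalar fused error, unknown dependence can be handled by the comonotonic bound [10]. A lemma of Kemperman [11, Ch. 25] then gives a tail bound with a factor $\mathrm e$. This covers safe sets that are half-spaces.

For vector errors, the closest general result that we know is van Handel's comparison theorem [12]. It bounds convex losses of a sub-Gaussian vector by those of a Gaussian whose covariance is inflated by a universal constant. Inflation changes the exponent of the tail, so it does not control the risk within a constant factor. In this paper, we obtain such control for all closed convex sets, with the optimal factor and no inflation.

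### A. Contributions

The contributions are the following.

- Under Gaussian overbounds, the risk of a Kahan-family OCI solution, and of every consistent linear CI or SCI rule, is at most $\mathrm e\kappa$ times its Gaussian prediction. Here $\kappa$ is the mass of the overbounds, which is $1$ for Gaussian errors, and any known component is Gaussian and independent. The proof includes an extension of Kemperman's lemma to all convex sets and all log-concave laws.
- For CI with Gaussian marginals and a polyhedral safe set, we determine the exact worst-case risk compatible with a reported covariance. This shows that $\mathrm e$ is sharp.
- Under the same overbounds, the globally optimal OCI solution admits no such factor. Restricting OCI to the Kahan family therefore has a statistical justification as well as a computational one.
- For Student-$t$ errors with no known component, the Kahan family has a guarantee that is uniform in the problem size exactly when the errors have finite variance.

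### B. Notation

The Euclidean norm is $|\cdot|$, and $\|\cdot\|_*$ is the sum of the singular values. The semidefinite order is $\preceq$, and $A^+$ is the Moore–Penrose inverse. The probability simplex in $\mathbb R^M$ is $\Delta^M$. We write $g_X$ for a vector with law $\mathcal N(0,X)$, and $g$ for a standard Gaussian vector of the appropriate dimension. A random vector is *log-concave* if it has a log-concave density on the affine hull of its support.

## II. Unifying Problem

In this section, we recall the OCI problem, state the distributional assumption, and present the main results.

### A. Overlapping Covariance Intersection with Unknown Dependence

A state $x\in\mathbb R^n$ is observed through $z=Hx+\varepsilon$, where $\varepsilon=v+Cp$. The component $v$ has known covariance $R\succeq0$. The covariance of $p$ is modeled by
$$\mathcal P:=\{P\succ0:\ W_bPW_b^\top\preceq X_b,\ b=1,\dots,M\},$$
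where $X_b\succ0$. A deterministic gain $K$ with $KH=I$ yields the fused error $\tilde x=K\varepsilon$. Given a criterion $J$, such as the trace, the OCI problem of [7] is
$$\min_{K,B}\ J(B)\quad\text{s.t.}\quad KH=I,\quad B\succeq K(R+CPC^\top)K^\top\ \ \forall P\in\mathcal P.\tag{1}$$

For $\omega\in\Delta^M$, let $Y(\omega):=\sum_b\omega_bW_b^\top X_b^{-1}W_b$. The *Kahan-family* problem is
$$\min_{K,B,\omega}\ J(B)\quad\text{s.t.}\quad KH=I,\quad B\succeq K(R+CPC^\top)K^\top\ \ \forall P\succ0:\ P^{-1}\succeq Y(\omega).\tag{2}$$
Its feasible pairs $(K,B)$ are feasible for (1). Its solutions are the *family-optimal* solutions computed in [7].

For random vectors $\xi,y$ in $\mathbb R^d$ and $\kappa\ge1$, we write $\xi\le_\kappa y$ if
$$\mathbb Ef(\xi)\le\kappa\,\mathbb Ef(y)\quad\text{for every convex } f:\mathbb R^d\to[0,\infty).$$
We call $X$ a *$\kappa$-overbound* of $\xi$ if $\xi\le_\kappa g_X$. Each of the following conditions is sufficient:

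- $\xi\sim\mathcal N(0,P)$ with $P\preceq X$. Here $\kappa=1$, by Jensen's inequality.
- The density of $\xi$ is at most $\kappa$ times that of $g_X$.
- $\Pr(\xi\notin S)\le\kappa\Pr(g_X\notin S)$ for every closed convex $S$. To see this, integrate over the sublevel sets of $f$.

The relation $\le_\kappa$ is preserved by linear maps. By conditioning, it is also preserved when the same independent vector is added to both sides.

**Assumption 1.** For each $b$, $X_b$ is a $\kappa$-overbound of $W_bp$. The vector $v\sim\mathcal N(0,R)$ is independent of $p$.

No assumption is made on the joint law of $W_1p,\dots,W_Mp$.

### B. Risk of the Family-optimal Solution

**Theorem 1.** *Under Assumption 1, let $(K,B,\omega)$ be feasible for (2). Then $B$ is a $\kappa$-overbound of $\tilde x$, and*
$$\Pr(\tilde x\notin S)\le\mathrm e\,\kappa\,\Pr(g_B\notin S)\quad\text{for every closed convex }S\subseteq\mathbb R^n.\tag{3}$$

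*Proof.* See Appendix C. ∎

> To certify a risk of at most $\alpha$ under Assumption 1, it suffices to solve (2) and check that the Gaussian prediction is at most $\alpha/(\mathrm e\kappa)$. Neither the gain nor the covariance needs to be modified.

The theorem follows from two results. The first converts a bound on convex losses into a bound on probabilities.

**Theorem 2.** *If $y$ is log-concave and $\xi\le_\kappa y$, then*
$$\Pr(\xi\notin S)\le\mathrm e\,\kappa\Pr(y\notin S)$$
*for every closed convex set $S$.*

*Proof.* See Appendix A. ∎

The second propagates overbounds through a sum of dependent terms.

**Lemma 1.** *Let $\eta_1,\dots,\eta_M$ have any joint law with $\eta_b\le_\kappa g$ for each $b$. Let $Q\succeq0$ and the matrices $A_b$ satisfy*
$$\sum_b|A_b^\top u|\le\sqrt{u^\top Qu}\quad\forall u\in\mathbb R^n.\tag{4}$$
*Then $\sum_bA_b\eta_b\le_\kappa g_Q$.*

*Proof.* See Appendix B. ∎

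### C. Risk of the Globally Optimal Solution

One might expect (3) to hold for every feasible point of (1). It does not, even with a larger constant.

**Theorem 3.** *For every $\delta>0$, there are an OCI problem with $R=0$, a zero-mean error satisfying Assumption 1 with $\kappa=1$, and a polyhedron $S$, such that the unique trace-optimal solution of (1) satisfies*
$$\Pr(g_B\notin S)\le\delta\qquad\text{and}\qquad\Pr(\tilde x\notin S)=1.$$

*Proof.* See Appendix D. ∎

In this example, $n$ and $M$ grow as $\delta\to0$, and the vectors $W_bp$ are overbounded but not Gaussian.

### D. Heavy-tailed Errors

Student-$t$ errors have no Gaussian overbound and require a different argument. Let $t_\nu(X)$ be the law of $\sqrt s\,g_X$, where $\nu/s\sim\chi^2_\nu$ is independent of $g_X$. In the next result, $X_b$ and $B$ are read as scale matrices.

**Theorem 4.** *Let $R=0$ and $v=0$. Let $(K,B,\omega)$ be feasible for (2), let $W_bp\sim t_\nu(X_b)$ for every $b$ with any joint law, and let $y\sim t_\nu(B)$. If $\nu>2$, there is a constant $c_\nu$, depending only on $\nu$, such that*
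$$\Pr(\tilde x\notin S)\le c_\nu\Pr(y\notin S)$$
*for every closed convex $S$. If $0<\nu\le2$, no such constant exists.*

*Proof.* See Appendix E. ∎

## III. Covariance Intersection

The CI problem has $N$ estimates $z_i=H_ix+\varepsilon_i$ with bounds $X_i$. It is the instance of (1) in which $R=0$, $C=I$, and $W_i$ selects the $i$-th block. The bounds do not overlap, and the failure in Theorem 3 does not occur.

**Theorem 5.** *For a CI problem, a gain with $KH=I$, and $B\succeq0$, the following statements are equivalent.*

1. *$(K,B)$ is feasible for (1).*
2. *For every $\kappa\ge1$ and every joint law in which each $X_i$ is a $\kappa$-overbound of $\varepsilon_i$, the matrix $B$ is a $\kappa$-overbound of $\tilde x$ and (3) holds.*
3. *For some finite $c$, the inequality $\Pr(\tilde x\notin S)\le c\Pr(g_B\notin S)$ holds for all closed half-spaces $S$ and all $\varepsilon\sim\mathcal N(0,P)$ with $P\in\mathcal P$.*

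*Proof.* See Appendix F. ∎

In particular, the guarantee applies to consistent linear rules that improve on CI, such as those in [6].

We next determine the worst case. Let $S=\{\ell_1\le0,\dots,\ell_q\le0\}$, where the $\ell_j$ are nonconstant affine functions defining distinct half-spaces. Define
$$f_\lambda:=\max\{0,\,1+\lambda_1\ell_1,\dots,1+\lambda_q\ell_q\},\qquad \rho(B,S):=\inf_{\lambda\in(0,\infty)^q}\mathbb Ef_\lambda(g_B).\tag{5}$$
This is a convex problem with one variable per half-space.

**Theorem 6.** *Fix $B\succ0$ and a polyhedron $S$ as above. Consider all CI problems, all gains for which $(K,B)$ is feasible for (1), and all joint laws with $\varepsilon_i\sim\mathcal N(0,X_i)$. The supremum of $\Pr(\tilde x\notin S)$ over these choices equals $\rho(B,S)$, and it is approached by Kahan-family rules. The factor $\mathrm e$ in (3) cannot be reduced, even for $n=1$ and $\kappa=1$.*

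*Proof.* See Appendix G. ∎

> For CI, consistency in second moments is equivalent to the risk guarantee (3). With Gaussian marginals, $\rho(B,S)$ is the best certificate for a polyhedron that can be deduced from $B$ alone.

## IV. Split Covariance Intersection

The SCI problem has the same matrices $C$ and $W_i$ as the CI problem, together with a component $v$ of known covariance $R$. This component need not be Gaussian if its law is used in the prediction.

**Theorem 7.** *For an SCI problem, let $(K,B)$ be feasible for (1), and put $B^{(1)}:=B-KRK^\top$. Suppose that each $X_i$ is a $\kappa$-overbound of $W_ip$, and that $v$ is log-concave and independent of $p$. Then $B^{(1)}$ is a $\kappa$-overbound of $Kp$, and*
$$\Pr(\tilde x\notin S)\le\mathrm e\,\kappa\Pr\big(Kv+g_{B^{(1)}}\notin S\big)$$
*for every closed convex $S$, where $g_{B^{(1)}}$ is independent of $v$. If $v\sim\mathcal N(0,R)$, then $B$ is a $\kappa$-overbound of $\tilde x$ and (3) holds.*

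*Proof.* See Appendix F. ∎

**Remark 1.** Independence cannot be weakened to zero correlation. Let $v\sim\mathcal N(0,1)$ and $p=\pm v$ with an independent fair sign. Then $v+p=2v$ with probability $1/2$, so its tail is not within any constant factor of the tail of $\mathcal N(0,2)$.

The factor $\mathrm e$ does not accumulate when fusion is repeated.

**Corollary 1.** *Consider a distributed filter with deterministic gains whose initial bounds are $\kappa$-overbounds of the initial errors. Suppose that every step is one of the following:*

- *a fusion of previously computed estimates as in Theorem 1, 5, or 7, with $v\sim\mathcal N(0,R)$ independent of $p$;*
- *a prediction or update that maps an error $\xi$ to $F\xi+w$ and its bound $X$ to $FXF^\top+Q$, with $w\sim\mathcal N(0,Q)$ independent of $\xi$.*

*Then (3) holds with the same $\kappa$ for every agent at every time.*

*Proof.* Both types of step preserve $\kappa$-overbounds. Apply Theorem 2 once, to the error of interest. ∎

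## V. Conclusion

Under Gaussian overbounds, with any known component Gaussian and independent, the covariance reported by CI, SCI, or Kahan-family OCI determines a risk certificate for every closed convex set. The price of unknown dependence is the sharp factor $\mathrm e$. The globally optimal OCI solution does not share this property, which gives a further reason to use the family-optimal one. For Student-$t$ errors, we identified when a uniform factor exists, but we did not determine its best value.

## Appendix

### A. Proof of Theorem 2

We use Grünbaum's inequality [13] in the following form.

**Proposition 1** ([14, Lemma 5.4])**.** *A real log-concave random variable $Z$ satisfies $\Pr(Z\ge\mathbb EZ)\ge1/\mathrm e$.*

We begin with three reductions.

First, take $f$ to be the distance to the affine hull of the support of $y$. This shows that $\xi$ lies in that hull almost surely. We may therefore assume that $y$ has a density, the zero-dimensional case being trivial.

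Second, a closed convex set is a countable intersection of closed half-spaces. By monotone convergence, it suffices to treat a polyhedron $S=\{\ell_1\le0,\dots,\ell_q\le0\}$ as in (5).

Third, if $\mathbb E\,\ell_j(y)_+=0$, then $\mathbb E\,\ell_j(\xi)_+=0$, and removing the constraint $j$ changes neither probability. We may thus assume that $q\ge1$ and $\mathbb E\,\ell_j(y)_+>0$ for all $j$.

Fix $\delta>0$, and define on $(0,\infty)^q$
$$\Psi(\lambda):=\mathbb Ef_\lambda(y)-\delta\sum_j\log\lambda_j .$$
Since $f_\lambda\ge q^{-1}\sum_j\lambda_j(\ell_j)_+$, the function $\Psi$ tends to infinity at the boundary of the orthant and at infinity. Let $\lambda$ be a minimizer, and set
$$C_0:=\{f_\lambda=0\},\qquad C_j:=\{f_\lambda=1+\lambda_j\ell_j\},\quad j=1,\dots,q.$$
These cells are convex and cover the space. Their pairwise intersections are null, because the affine pieces of $f_\lambda$ are distinct. We may therefore differentiate under the expectation, which gives
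$$\lambda_j\,\mathbb E\big[\ell_j(y)\mathbf 1\{y\in C_j\}\big]=\delta,\qquad j=1,\dots,q.\tag{6}$$
Consequently,
$$\mathbb Ef_\lambda(y)=\sum_{j\ge1}\Pr(y\in C_j)+q\delta.\tag{7}$$

By (6), each $C_j$ with $j\ge1$ has positive probability, and $\ell_j(y)$ has positive mean given $y\in C_j$. Its conditional law is log-concave, because $C_j$ is convex and $\ell_j$ is affine. Proposition 1 yields
$$\Pr(y\in C_j)\le\mathrm e\Pr(y\in C_j,\ \ell_j(y)>0)\le\mathrm e\Pr(y\in C_j\setminus S).$$
Finally, $f_\lambda$ is convex, nonnegative, and at least $1$ outside $S$. Summing over $j$ and using (7),
$$\Pr(\xi\notin S)\le\mathbb Ef_\lambda(\xi)\le\kappa\,\mathbb Ef_\lambda(y)\le\mathrm e\kappa\Pr(y\notin S)+\kappa q\delta .$$
Let $\delta\to0$. ∎

### B. Proof of Lemma 1

For a square-integrable random vector $a$ in $\mathbb R^d$, let
$$\mathcal F(a):=\sup\mathbb E[a^\top g],$$
where the supremum is over all couplings of $a$ and $g$. This is Fernique's functional, and its use for convex comparisons follows [12]. We need three standard facts.

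**(F1)** $\mathcal F$ is positively homogeneous. It is unchanged by translating $a$ or appending zero coordinates. By gluing couplings and the Cauchy–Schwarz inequality,
$$|\mathcal F(a)-\mathcal F(a')|\le(d\,\mathbb E|a-a'|^2)^{1/2}.$$

**(F2)** If $a$ has law $\sum_{j=0}^r\mu_j\delta_{a_j}$, Kantorovich duality [15, Thm. 1.3] gives
$$\mathcal F(a)=\inf_{\beta:\ \beta_0=0}\Big\{\mathbb E\max_{0\le j\le r}(a_j^\top g+\beta_j)-\sum_j\mu_j\beta_j\Big\}.$$

**(F3)** $\mathcal F(Ag)\le\|A\|_*$ for every matrix $A$, by the singular value decomposition and the Cauchy–Schwarz inequality.

The main tool is the isoperimetric-type inequality in Lemma 3. Its proof follows the semigroup method of Bakry and Ledoux [16]. Differential identities for the model function $F$ below appear, for equidistant points, in the work of Milman and Neeman [17]. A related Hessian bound for semi-discrete transport on the sphere appears in [18]. We prove what we need in full and claim no priority for these auxiliary inequalities.

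A $C^2$ function $G$ on $\mathbb R^k$ with positive definite matrix values is *N-log-concave* if, at every point and for all vectors $u_1,\dots,u_k$,
$$\sum_{i,j}u_j^\top(\partial_i\partial_jG)u_i\le\Big(\sum_i(\partial_iG)u_i\Big)^{\!\top}G^{-1}\Big(\sum_i(\partial_iG)u_i\Big).\tag{8}$$

**Proposition 2** (Raufi [19], as stated in [20, Thm. 1])**.** *If $G(\beta,y)$ is N-log-concave in $(\beta,y)$ and integrable in $y$ for every $\beta$, then $\beta\mapsto\int G(\beta,y)\,dy$ is N-log-concave.*

For a symmetric matrix $U$, write $\partial_U:=\sum_{i,j}U_{ij}\partial_i\partial_j$. For a smooth function $\psi$ with $\nabla^2\psi\succ0$, define the symmetric bilinear form
$$\Theta_\psi(U,U'):=(\nabla\partial_U\psi)^\top(\nabla^2\psi)^{-1}\nabla\partial_{U'}\psi-\partial_U\partial_{U'}\psi .$$
For $G=\nabla^2\psi$, inequality (8) states that $\Theta_\psi(U,U)\ge0$, where $U$ is the symmetric part of $[u_1\cdots u_k]$.

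Let $\Gamma\succ0$ be an $r\times r$ matrix, and let $\varphi$ be the density of $g_\Gamma$. Put
$$\psi_0(\beta):=\max\{0,\beta_1,\dots,\beta_r\},\qquad\Phi:=\psi_0*\varphi,\qquad L:=\nabla^2\Phi .$$
In every direction, the second derivative of $\psi_0$ is a nonzero nonnegative measure. Since $\varphi>0$, it follows that $L\succ0$.

**Lemma 2.** *We have $\partial_\Gamma\Phi=\Phi-\beta^\top\nabla\Phi>0$. Moreover, for every symmetric $U$,*
$$\Theta_\Phi(U,U)\ge(\partial_U\Phi)^2/\partial_\Gamma\Phi .$$

*Proof.* We first show that $\Theta_\Phi$ is positive semidefinite.

The derivatives of $\psi(y):=\log(1+\sum_j\mathrm e^{y_j})$ at a point are the cumulants of a random vector $\zeta$ supported on $0$ and the $r$ coordinate vectors. Let $\bar\zeta=\zeta-\mathbb E\zeta$, $\Lambda=\nabla^2\psi=\operatorname{Cov}\zeta$, and $Z=\bar\zeta^\top U\bar\zeta$. The formulas for third and fourth cumulants give
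$$\nabla\partial_U\psi=\mathbb E[Z\bar\zeta],\qquad\partial_U\partial_U\psi=\operatorname{Var}Z-2\operatorname{tr}(U\Lambda U\Lambda).$$
The values of $\zeta$ are affinely independent, so $Z$ is an affine function of $\zeta$. Hence $\operatorname{Var}Z=\mathbb E[Z\bar\zeta]^\top\Lambda^{-1}\mathbb E[Z\bar\zeta]$, and
$$\Theta_\psi(U,U)=2\operatorname{tr}(U\Lambda U\Lambda)\ge0 .$$
By scaling, the Hessian of $\psi_\tau:=\tau\psi(\cdot/\tau)$ is N-log-concave for every $\tau>0$.

Multiplying $G$ by a smooth positive log-concave scalar function $\phi$ preserves (8). Indeed, the left side minus the right side is multiplied by $\phi$ and gains the term $\phi\sum_{i,j}(\partial_i\partial_j\log\phi)\,u_j^\top Gu_i\le0$.

Proposition 2 therefore applies to $\nabla^2\psi_\tau(y)\,\varphi(\beta-y)$, and shows that $\Theta_{\psi_\tau*\varphi}$ is positive semidefinite. As $\tau\to0$, we have $\psi_\tau\to\psi_0$ uniformly. All derivatives of $\psi_\tau*\varphi$ then converge to those of $\Phi$, so $\Theta_\Phi$ is positive semidefinite.

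Next, Gaussian integration by parts and the homogeneity of $\psi_0$ give
$$\partial_\Gamma\Phi=\mathbb E[g_\Gamma^\top\nabla\psi_0(\beta+g_\Gamma)]=\Phi-\beta^\top\nabla\Phi .$$
This quantity equals $\operatorname{tr}(\Gamma L)>0$. Differentiating the identity,
$$\nabla\partial_\Gamma\Phi=-L\beta,\qquad\partial_U\partial_\Gamma\Phi=-\partial_U\Phi-\beta^\top\nabla\partial_U\Phi .$$
Thus $\Theta_\Phi(\Gamma,U)=\partial_U\Phi$ for every $U$. The claim is the Cauchy–Schwarz inequality for $\Theta_\Phi$, applied to $\Gamma$ and $U$. ∎

**Lemma 3.** *If $h:\mathbb R^k\to\mathbb R^d$ is $C^1$ with bounded Jacobian $\nabla h$, then*
$$\mathcal F(h(g))\le\mathbb E\|\nabla h(g)\|_* .$$

*Proof.* Let $y$ be a standard Gaussian vector independent of $g$. We claim that, for every square-integrable $h$ and $0<t<1$,
$$\mathbb E_y\,\mathcal F\big(h(\sqrt t\,y+\sqrt{1-t}\,g)\big)\ge\sqrt{1-t}\;\mathcal F(h(g)),\tag{9}$$
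where $\mathcal F$ on the left is evaluated with $y$ fixed.

By (F1), it suffices to prove (9) when $h$ takes finitely many values $a_0=0,a_1,\dots,a_r$. After appending small extra coordinates, we may assume that $a_1,\dots,a_r$ are linearly independent. Let $\Gamma$ be their Gram matrix.

Let $F(\mu)$ be the value of $\mathcal F$ for the law with masses $\mu_1,\dots,\mu_r$ at these points and the remaining mass at $0$. By (F1), $F$ is continuous on the closed simplex. By (F2),
$$F(\mu)=\inf_\beta\{\Phi(\beta)-\mu^\top\beta\}.$$
For $\mu$ in the open simplex, this objective is strictly convex, and it is coercive because $\Phi\ge\psi_0$. Its minimizer solves $\nabla\Phi(\beta)=\mu$ and depends smoothly on $\mu$. At that minimizer,
$$F=\partial_\Gamma\Phi,\qquad\nabla^2F=-L^{-1}.$$

Let $\chi=(\mathbf 1\{h=a_j\})_{j=1}^r$. Fix a point $\mu_*$ of the open simplex and $0<\delta<1$, and define
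$$\mu(t,x):=(1-\delta)\,\mathbb E\chi(x+\sqrt{1-t}\,g)+\delta\mu_* .$$
This function takes values in a compact subset of the open simplex, and its derivatives are bounded for $t$ bounded away from $1$.

Both $\mu$ and its spatial derivatives solve $\partial_tw+\frac12\Delta w=0$. For any vector $w$ formed from these functions and any smooth $\Xi$,
$$\frac d{dt}\,\mathbb E\,\Xi(w)=\frac12\sum_l\mathbb E\,\nabla^2\Xi(w)[\partial_lw,\partial_lw],\tag{10}$$
where all functions are evaluated at $(t,\sqrt t\,y)$. Set
$$c_i:=L^{-1}\partial_i\mu,\qquad U:=\sum_ic_ic_i^\top,$$
$$V(t):=\mathbb EF(\mu),\qquad T(t):=\mathbb E\sum_i(\partial_i\mu)^\top L^{-1}\partial_i\mu=\mathbb E\,\partial_U\Phi .$$
By (10), $V'=-T/2$.

To differentiate $T$, consider the function $(\mu,u)\mapsto u^\top L^{-1}u$. Its second derivative along a straight line with velocity $(\dot\mu,\dot u)$ is
$$2(\dot u-\dot Lc)^\top L^{-1}(\dot u-\dot Lc)-c^\top\ddot Lc,\qquad c:=L^{-1}u .$$
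If $\dot\mu=Lc_l$, differentiating $\nabla\Phi(\beta)=\mu$ twice gives
$$\dot\beta=c_l,\qquad\ddot\beta=-L^{-1}\nabla\partial_{c_lc_l^\top}\Phi .$$
Hence $-c_i^\top\ddot Lc_i=\Theta_\Phi(c_ic_i^\top,c_lc_l^\top)$. We sum over $i$ and $l$ in (10), drop the nonnegative first term, and apply Lemma 2 and the Cauchy–Schwarz inequality:
$$T'\ge\frac12\,\mathbb E\,\Theta_\Phi(U,U)\ge\frac12\,\mathbb E\,\frac{(\partial_U\Phi)^2}{F(\mu)}\ge\frac{T^2}{2V}.$$
It follows that $(V^2)''=T^2/2-VT'\le0$. Since $V^2$ is concave and nonnegative on $[0,1)$, we have $V(t)^2\ge(1-t)V(0)^2$. Letting $\delta\to0$ proves (9).

Now let $h$ be as in the statement, and put $s=\sqrt{1-t}$. By (F1), the left side of (9) divided by $s$ equals
$$\mathbb E_y\,\mathcal F\Big(\frac{h(\sqrt t\,y+sg)-h(\sqrt t\,y)}s\Big).$$
As $t\to1$, the quotient converges to $\nabla h(y)g$ in mean square, by dominated convergence. The lemma follows from (F1) and (F3). ∎

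We now prove Lemma 1. By (4), the range of each $A_b$ lies in the range of $Q$. Replacing $A_b$ by $(Q^{1/2})^+A_b$, and applying $Q^{1/2}$ at the end, we may assume that $Q=I$.

We first show that every finitely valued random vector $a$ in $\mathbb R^n$ satisfies
$$\sum_b\mathcal F(A_b^\top a)\le\mathcal F(a).\tag{11}$$
By Brenier's theorem [15, Thm. 2.12], $a$ has the law of $\nabla\phi(g)$ for some convex function $\phi$. Let $h$ be a mollification of the bounded map $\nabla\phi$. Then $\nabla h$ is bounded, symmetric, and positive semidefinite. Using a spectral decomposition $\nabla h=\sum_i\sigma_iu_iu_i^\top$ and (4),
$$\sum_b\|A_b^\top\nabla h\|_*\le\sum_i\sigma_i\sum_b|A_b^\top u_i|\le\operatorname{tr}\nabla h .$$
Lemma 3 and Gaussian integration by parts give
$$\sum_b\mathcal F(A_b^\top h(g))\le\mathbb E\operatorname{tr}\nabla h(g)=\mathbb E[g^\top h(g)]\le\mathcal F(h(g)).$$
As the mollification shrinks, $h(g)\to\nabla\phi(g)$ in mean square, so (11) follows from (F1).

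Every nonnegative convex function on $\mathbb R^n$ is an increasing limit of functions
$$f(x)=\max_{0\le j\le r}(a_j^\top x+\alpha_j),\qquad a_0=0,\quad\alpha_0=0,$$
so it suffices to treat these. Let $\xi=\sum_bA_b\eta_b$, and let $\iota$ be the first maximizing index in $f(\xi)$. Put $\mu_j=\Pr(\iota=j)/\kappa$ for $j\ge1$ and $\mu_0=1-\sum_{j\ge1}\mu_j$. Let $a$ have law $\sum_j\mu_j\delta_{a_j}$.

For any $\beta$ with $\beta_0=0$, the function $z\mapsto\max_j(a_j^\top A_bz+\beta_j)$ is convex and nonnegative. Therefore,
$$\mathbb E[a_\iota^\top A_b\eta_b]\le\mathbb E\max_j(a_j^\top A_b\eta_b+\beta_j)-\mathbb E\beta_\iota\le\kappa\Big(\mathbb E\max_j(a_j^\top A_bg+\beta_j)-\sum_j\mu_j\beta_j\Big).$$
By (F2), the infimum of the right side over $\beta$ is $\kappa\mathcal F(A_b^\top a)$. Summing over $b$, and using (11) and (F2),
$$\mathbb E[a_\iota^\top\xi]\le\kappa\mathcal F(a)\le\kappa\Big(\mathbb Ef(g)-\sum_j\mu_j\alpha_j\Big).$$
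Adding $\mathbb E\alpha_\iota=\kappa\sum_j\mu_j\alpha_j$ gives $\mathbb Ef(\xi)\le\kappa\,\mathbb Ef(g)$. ∎

### C. Proof of Theorem 1

Let $D=KC$, $Q=B-KRK^\top$, and $Y=Y(\omega)$. Taking $P=(Y+\delta I)^{-1}$ in (2) gives $D(Y+\delta I)^{-1}D^\top\preceq Q$ for all $\delta>0$. Letting $\delta\to0$ yields
$$D=DY^+Y,\qquad DY^+D^\top\preceq Q .$$
Define
$$\eta_b:=X_b^{-1/2}W_bp,\qquad A_b:=\omega_bDY^+W_b^\top X_b^{-1/2}.$$
Omitting the indices with $\omega_b=0$, we obtain
$$Dp=\sum_bA_b\eta_b,\qquad\sum_b\omega_b^{-1}A_bA_b^\top=DY^+D^\top\preceq Q.\tag{12}$$
The Cauchy–Schwarz inequality turns (12) into (4), so Lemma 1 gives $Dp\le_\kappa g_Q$. Adding the independent vector $Kv$ gives $\tilde x\le_\kappa g_B$. Since $g_B$ is log-concave, Theorem 2 gives (3). ∎

### D. Proof of Theorem 3

Let $n=2k$ and $H=C=I$, which forces $K=I$. Write $x=(x_1,\dots,x_k)$ with $x_l\in\mathbb R^2$. Let
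$$w_j=(\cos(j\pi/6),\ \sin(j\pi/6))^\top,\quad j=1,\dots,6,\qquad\sigma=1/\cos(\pi/12).$$
For each $b\in\{1,\dots,6\}^k$, take
$$W_b=\operatorname{diag}(w_{b_1}^\top,\dots,w_{b_k}^\top),\qquad X_b=I_k .$$

*The optimal bound.* For every $x$, some $b$ satisfies $|x|\le\sigma|W_bx|$. If $P\in\mathcal P$ and $|u|\le1$, then $|W_bP^{1/2}u|\le1$ for all $b$, and hence $|P^{1/2}u|\le\sigma$. Thus $B=\sigma^2I$ is feasible.

Conversely, the unit vectors at angles $\pi/12$ and $7\pi/12$ in the $k$ planes form an orthonormal basis. For each such vector $u$ and $0<\tau<1$, the matrix $(1-\tau)\sigma^2uu^\top+\tau I$ belongs to $\mathcal P$. Every feasible $B$ therefore satisfies $B\succeq\sigma^2uu^\top$, and so $\operatorname{tr}B\ge n\sigma^2$. Equality forces $Bu=\sigma^2u$ for each basis vector. Hence $\sigma^2I$ is the unique optimum.

*The error.* Let $d_1,d_2,d_3\in\mathbb R^2$ be unit vectors with zero sum. Let $p_1,\dots,p_k$ be independent and uniform on $\{1.08\,d_1,1.08\,d_2,1.08\,d_3\}$.

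The conditional means of a standard normal variable on its three terciles are $-r_0,0,r_0$, where $r_0=1.0907\ldots$. The three equally likely values of $w_j^\top p_l$ sum to zero and lie in $[-r_0,r_0]$, so they are majorized by $(r_0,0,-r_0)$. Karamata's and Jensen's inequalities give $w_j^\top p_l\le_1g$. Replacing one independent coordinate at a time gives $W_bp\le_1g$ for every $b$. Thus Assumption 1 holds with $\kappa=1$.

*The safe set.* Let $\phi(u)=\max_id_i^\top u$ and
$$S=\Big\{x:\ \sum_l\phi(x_l)\le1.075\,k\Big\}.$$
Since $\phi(p_l)=1.08$, we always have $\tilde x=p\notin S$. In polar coordinates,
$$\mathbb E\phi(\sigma g)=\sigma\,\frac{3\sqrt3}{2\sqrt{2\pi}}<1.074 .$$
By the law of large numbers, $\Pr(g_B\notin S)\to0$ as $k\to\infty$. ∎

### E. Proof of Theorem 4

**Proposition 3** ([12, Thm. 1.1])**.** *There is a universal constant $c_0$ with the following property. If $\mathbb E\xi=0$ and $\Pr(|u^\top\xi|>t)\le2\mathrm e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$, then $\mathbb Ef(\xi)\le\mathbb Ef(c_0g)$ for every convex $f$.*

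*The case $\nu>2$.* Below, $c$ and $c'$ denote positive constants that depend only on $\nu$ and may change from line to line. The mixing variable satisfies
$$c'\min\{1,\tau^{-\nu/2}\}\le\Pr(s>\tau)\le c\,\tau^{-\nu/2},\qquad\tau>0.\tag{13}$$

We use the decomposition (12) and normalize to $B=I$ as in Appendix B. After enlarging the probability space, write $\eta_b=\sqrt{s_b}\,g_b$, where $s_b$ has the law of $s$ and $g_b$ is a standard Gaussian vector independent of $s_b$. The dependence between different indices is arbitrary.

If $0$ is not an interior point of $S$, then $\Pr(y\notin S)\ge1/2$ and the claim holds. The case $S=\mathbb R^n$ is trivial. Otherwise, let $\phi$ be the gauge of $S$, so that $S=\{\phi\le1\}$, and let $w=\mathbb E\phi(g)>0$.

The function $\phi$ dominates $(a^\top x)_+$ for each of its subgradients $a$. Its Lipschitz constant is therefore at most $\sqrt{2\pi}\,w$. The Gaussian Poincaré inequality gives $\mathbb E\phi(g)^2\le(1+2\pi)w^2$, and the Paley–Zygmund inequality then gives $\Pr(\phi(g)>w/2)\ge c'$. By (13),
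$$\Pr(y\notin S)\ge c'\Pr(s>4/w^2)\ge c'\min\{1,w^\nu\}.$$
It remains to show that $\alpha:=\Pr(\tilde x\notin S)\le c\,w^\nu$. We may assume that $\alpha>0$.

Let $\bar s=\sum_b\omega_bs_b$. By convexity, (13), and $\nu>2$,
$$\tau\Pr(\bar s>2\tau)\le\mathbb E(\bar s-\tau)_+\le\mathbb E(s-\tau)_+\le c\,\tau^{1-\nu/2}.$$
We can thus choose $\sigma=c\,\alpha^{-1/\nu}$ so that the event
$$\mathcal E:=\{\tilde x\notin S,\ \bar s\le\sigma^2\}$$
has probability at least $\alpha/2$.

Fix a unit vector $u$, and let $r_b=|A_b^\top u|/\sqrt{\omega_b}$. By (12), $\sum_br_b^2\le1$ and
$$u^\top\tilde x=\sum_b\sqrt{\omega_bs_b}\;r_bz_b,$$
where each $z_b$ is standard normal and independent of $s_b$. Let $\theta_b=\min\{1,s_b/\sigma^2\}$, so that $s_b=\theta_b\max\{s_b,\sigma^2\}$. On $\mathcal E$, the Cauchy–Schwarz inequality gives
$$(u^\top\tilde x)^2\le2\sigma^2\sum_br_b^2\theta_bz_b^2.\tag{14}$$

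Since $\mathbb E\,\mathrm e^{3z_b^2/8}=2$,
$$\mathbb E\big[(\mathrm e^{\theta_bz_b^2/4}-\mathrm e)_+\,\big|\,s_b\big]\le\mathbb E\big[\mathrm e^{z_b^2/4}\mathbf 1\{z_b^2>4/\theta_b\}\,\big|\,s_b\big]\le2\mathrm e^{-1/(2\theta_b)}\le2\mathrm e^{-\sigma^2/(2s_b)}.$$
Let $\zeta$ be an independent standard exponential variable. By (13),
$$\mathbb E\,\mathrm e^{-\sigma^2/(2s)}=\Pr\big(s>\sigma^2/(2\zeta)\big)\le c\,\sigma^{-\nu}\le c\,\alpha .$$
Hence $\mathbb E[\mathrm e^{\theta_bz_b^2/4}\mid\mathcal E]\le c$. By (14) and convexity,
$$\mathbb E\big[\exp\big((u^\top\tilde x)^2/(8\sigma^2)\big)\,\big|\,\mathcal E\big]\le c\quad\text{for every unit vector }u.$$

It follows that $m:=\mathbb E[\tilde x\mid\mathcal E]$ satisfies $|m|\le c\sigma$, and that $(\tilde x-m)/(c\sigma)$ satisfies the hypothesis of Proposition 3 conditionally on $\mathcal E$. Since $\phi$ is sublinear,
$$1<\mathbb E[\phi(\tilde x)\mid\mathcal E]\le\phi(m)+\mathbb E[\phi(\tilde x-m)\mid\mathcal E]\le c\,\sigma w\le c\,\alpha^{-1/\nu}w .$$
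This proves $\alpha\le c\,w^\nu$.

*The case $\nu\le2$.* Here $\mathbb Es=\infty$. Let the state be a $k\times N$ matrix, and let estimate $i$ measure column $i$, with $X_i=I_k$. Then $K=I$, $B=NI$, and $\omega_i=1/N$ are feasible for (2).

Take $\varepsilon_i=\sqrt{s_i}\,g$, with one common vector $g\in\mathbb R^k$ and with $g,s_1,\dots,s_N$ independent. Let $S$ be the set of matrices with spectral norm at most $\sqrt{\tau Nk}$. The fused error has spectral norm $|g|(\sum_is_i)^{1/2}$. For fixed $N$, the spectral norm of a standard Gaussian $k\times N$ matrix, divided by $\sqrt k$, tends to $1$. Therefore, as $k\to\infty$,
$$\Pr(\tilde x\notin S)\to\Pr\Big(N^{-1}\sum_is_i>\tau\Big),\qquad\Pr(y\notin S)\to\Pr(s>\tau).$$
Choose $\tau$ large and then $N$ large. The second limit becomes arbitrarily small, while the first approaches $1$. ∎

### F. Proofs of Theorems 5 and 7

Let $(K,B)$ be feasible for (1) in a CI or SCI problem. Write $K=[K_1\cdots K_N]$ and $Q=B-KRK^\top$. Fix $u$, and let $y$ be the vector with blocks
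$$y_i=X_iK_i^\top u\,/\,|X_i^{1/2}K_i^\top u|,$$
where $y_i=0$ if the denominator vanishes. Since $y_iy_i^\top\preceq X_i$, the matrix
$$(1-\tau)yy^\top+\tau\operatorname{diag}(X_1,\dots,X_N)$$
belongs to $\mathcal P$ for $0<\tau<1$. Letting $\tau\to0$ in (1) gives
$$\sum_i|X_i^{1/2}K_i^\top u|=u^\top Ky\le\sqrt{u^\top Qu}.$$
This is (4) with $A_i=K_iX_i^{1/2}$. Lemma 1 gives $Kp\le_\kappa g_Q$, and hence $\tilde x\le_\kappa Kv+g_Q$.

Linear images and independent sums of log-concave vectors are log-concave, so Theorem 2 applies. This proves Theorem 7 and the implication 1 ⇒ 2 of Theorem 5.

The implication 2 ⇒ 3 is immediate. If statement 1 fails, then $u^\top KPK^\top u>u^\top Bu$ for some $u$ and some $P\in\mathcal P$. With $\varepsilon\sim\mathcal N(0,P)$ and $S=\{x:u^\top x\le t\}$, statement 3 fails as $t\to\infty$. ∎

### G. Proof of Theorem 6

By Theorem 5, $\tilde x\le_1g_B$. Since $f_\lambda\ge1$ outside $S$, we obtain $\Pr(\tilde x\notin S)\le\rho(B,S)$.

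For the lower bound, take $N$ estimates with $H_i=I$ and $X_i=B$. The weights $\omega_i=1/N$, the gain $K=N^{-1}[I\cdots I]$, and the bound $B$ are feasible for (2).

Let $C_0,\dots,C_q$ be the cells constructed in Appendix A for $y=g_B$ and $\delta>0$. Select the cell $C_j$ with probability $\Pr(g_B\in C_j)$. Given this choice, draw $\varepsilon_1,\dots,\varepsilon_N$ independently from the law of $g_B$ conditioned on $C_j$. Each $\varepsilon_i$ then has law $\mathcal N(0,B)$.

As $N\to\infty$, the fused error converges almost surely to the conditional mean of the selected cell. By (6), this mean satisfies $\ell_j>0$ whenever $j\ge1$. Using (7),
$$\liminf_{N\to\infty}\Pr(\tilde x\notin S)\ge\sum_{j\ge1}\Pr(g_B\in C_j)\ge\rho(B,S)-q\delta .$$
Letting $\delta\to0$ proves the formula.

Finally, let $n=1$, $B=1$, $t=\mathbb E[g\mid g>s]$, and $S=(-\infty,t]$. For every $\lambda>0$,
$$\mathbb Ef_\lambda(g)\ge\mathbb E\big[(1+\lambda(g-t))\mathbf 1\{g>s\}\big]=\Pr(g>s).$$
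Since $t=s+s^{-1}+O(s^{-3})$, we have
$$\frac{\rho(1,S)}{\Pr(g\notin S)}\ge\frac{\Pr(g>s)}{\Pr(g>t)}\longrightarrow\mathrm e\qquad\text{as }s\to\infty .$$
Thus the factor $\mathrm e$ cannot be reduced. ∎
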